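# A Sharp Two-to-One Threshold for the Local Game Decomposition of Multi-player Perimeter-Defense Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers a team of identical defenders that move on the perimeter of a convex planar target. Each defender can capture one intruder, and the intruders are no faster than the defenders. The local game decomposition gives a lower bound on the number of intrusions. Shishika, Paulos and Kumar showed that this bound is the value of the game if the defenders are more numerous and the initial configuration satisfies a further condition. By letting local games wind around the target, we obtain a defense policy with a guarantee for every initial configuration and all team sizes. The guarantee and each control update are computed in polynomial time. We prove that the local game bound is the value in every configuration when there are at least twice as many defenders as intruders. With three or more defenders, this ratio is also necessary. For smaller defender teams we prove optimality under a weaker condition than before, and we determine the largest possible gap between the bound and the value.

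## I. Introduction

Guarding the boundary of a region with a team of robots is a basic problem in surveillance and defense. When the intruders react to the guards, it becomes a multi-player version of the target-guarding game of Isaacs [1]. The joint state space is too large for a direct solution, so team strategies are usually assembled from small games.

Chen, Zhou and Tomlin [2] combined one vs. one outcomes by maximum matching. For defenders confined to the perimeter, Shishika and Kumar solved the one vs. one and two vs. one games, added defender pairs to the assignment, and introduced the local game decomposition [3], [4]. This decomposition gives a score $Q_{\rm LG}$ that the intruders can always secure.

The closest work is that of Shishika, Paulos and Kumar [5]. They showed that $Q_{\rm LG}$ is the value of the game under two assumptions. First, the number $N_D$ of defenders exceeds the number $N_A$ of intruders. Second, after $Q_{\rm LG}$ intruders are set aside, every independent local game score $\hat q$ is at most one. The second assumption already fails when two of the remaining intruders need the same two neighboring defenders to cooperate.

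Other work, part of which is surveyed in [6], treats attacks that cannot react to the defenders [7], a single faster attacker [8], and coalition assignment for pursuers that move freely [9], [10]. We know of no result that removes the assumption on $\hat q$ or decides whether it is needed.

This paper unrolls the perimeter onto a line and admits local games that extend over more than one lap. This defines a *winding score* $Q_{\rm W}$, which the defenders can always enforce and which satisfies

$$Q_{\rm LG}\le Q_{\rm W}\le\max\{Q_{\rm LG},\,N_A-\lfloor N_D/2\rfloor\}.$$

The contributions are (i) a policy that concedes at most $Q_{\rm W}$ from every initial configuration; (ii) a saddle point with value $Q_{\rm LG}$ whenever $N_D\ge2(N_A-Q_{\rm LG})$, and also when the condition $\hat q\le1$ of [5] is relaxed to $\hat q\le N_D-N_A+Q_{\rm LG}$; and (iii) configurations, for every convex target, whose value attains the last bound above. For example, with 40 defenders and 39 intruders the value can be 19 while $Q_{\rm LG}=0$.

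Section II states the problem, and Section III recalls the known bounds. Sections IV and V develop the decomposition. Section VI gives the policy and the main result, and Section VII proves sharpness.

## II. Problem Statement

We use the model of [5]. The target $\mathcal T\subset\mathbb R^2$ is compact and convex with nonempty interior. Its perimeter has length $L$ and is parameterized counter-clockwise (ccw) by arc length through an $L$-periodic map $\gamma$.

There are $N=N_D\ge1$ defenders, which move on $\partial\mathcal T$ with speed at most $1$ and may pass each other. There are $N_A\ge1$ intruders, which start outside $\mathcal T$ and move with speed at most $\nu\in(0,1]$. No relation between the team sizes is assumed.

An intruder leaves the game when it reaches the perimeter. If $m$ intruders arrive at a point occupied by $n$ defenders, then $\min\{m,n\}$ of them are captured and as many defenders are eliminated. The other arriving intruders score. The intruders maximize the total score $Q$, and the defenders minimize it.

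We use sampled feedback strategies, in the spirit of [11]. At a sampling time, a team observes the state and fixes its controls until its next sampling time. It may remember earlier observations, and every arrival at the perimeter triggers a sample. Sampling times may accumulate finitely many times, and each accumulation point is again a sampling time. Two such strategies produce a unique play.

Let $Q^-$ be the largest score that an intruder strategy secures against all defender motions. Let $Q^+$ be the smallest upper bound on the score that a defender strategy enforces against all intruder motions. Then $Q^-\le Q^+$. When they agree, the common number is the value $Q^*$, and the two strategies form a saddle point.

**Problem.** For which team sizes and initial configurations $\mathbf z_0$ does the local game decomposition give the value, and what can the defenders guarantee in the other cases?

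## III. Background

This section recalls the quantities of [3]–[5] that we compare against.

### A. Local Game Regions

Let $\mathcal R_A(i)$ be the set of positions from which an intruder wins against the defender $D_i$ alone. For $i\ne j$, the *local game region* $\mathcal R_C(i,j)$ consists of the positions from which some point of the ccw arc from $D_i$ to $D_j$ can be reached before either defender gets there. The *independent local game region* $\mathcal R_I(i,j)$ is the part of $\mathcal R_A(i)\cap\mathcal R_A(j)$ that adjoins this arc. For $i=j$, both regions are defined to be $\mathcal R_A(i)$.

The score $q$ of a local game region is the number of intruders in it minus the number of defenders interior to its arc. The score $\hat q$ is defined in the same way from $\mathcal R_I$.

The bound $Q_{\rm LG}$ is the largest sum of the scores $q$ over a family of regions with non-overlapping arcs. Since [5] assumes $N_A<N_D$, we extend the definition to all team sizes by taking the maximum with $N_A-N_D$.

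### B. Existing Guarantees

Assigning single defenders to intruders that they can beat gives the upper bound $Q_{\rm MM}$ [2]. Allowing disjoint groups of one or two defenders gives $Q_{\rm MIS}\le Q_{\rm MM}$ [3].

The main result of [5] (Theorem 3 and Corollary 1 there) states that $Q^*=Q_{\rm LG}$ if $N_A<N_D$ and the following holds. After a greedy procedure deletes $Q_{\rm LG}$ intruders and reduces the bound to zero, every region has $\hat q\le1$. Our proofs do not rely on this result.

## IV. Winding Game Decomposition

We describe each intruder by intervals on the unrolled perimeter. Local games of any length can then be treated together.

### A. Lifted Game Space

Consider the universal cover of $\mathbb R^2\setminus\operatorname{int}\mathcal T$ with its path metric. Its boundary is a line with coordinate $s\in\mathbb R$. Each player has infinitely many *lifts*, and moving a lift by one lap adds $L$ to all associated coordinates.

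For a lift $u$ of an intruder, let $\tau_u(s)$ be its distance to the boundary point $s$, divided by $\nu$. Define

$$J_u(s)=[\,s-\tau_u(s),\ s+\tau_u(s)\,].$$

If the intruder takes a fastest route to $s$, only a defender with a lift in $J_u(s)$ can meet it there. The *core* of $u$ is

$$C_u=\bigcap_sJ_u(s)=[\ell_u,r_u],\qquad \ell_u=\sup_s\,(s-\tau_u(s)),\quad r_u=\inf_s\,(s+\tau_u(s)).$$

The next lemma recasts the one vs. one geometry of [4] in these terms. It is proved in Appendix A.

**Lemma 1.** *Let $u$ be a lift of an intruder at $\mathbf x$.*

*(a) We have $r_u-\ell_u\ge\delta(\mathbf x)$, where $\delta(\mathbf x)=\operatorname{per}(\operatorname{conv}(\mathcal T\cup\{\mathbf x\}))-L$ is continuous and is positive outside $\mathcal T$. If $u$ is the boundary point $s$, then $C_u=J_u(s)=\{s\}$.*

*(b) Along any motion, $\tau_u(s)$, $\ell_u$ and $r_u$ change at rate at most $1$. For $\mathbf x\notin\mathcal T$, the extrema defining $\ell_u$ and $r_u$ are attained at points $s_u^+$ and $s_u^-$, respectively. Each is joined to $u$ by a segment that touches the boundary only at its end.*

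*(c) If a defender has a lift $d$ with $C_u\subset(d,d+L)$, then the intruder has a strategy to reach the perimeter without meeting that defender.*

### B. Windows and Sub-teams

List the defender lifts as $\dots\le d_0\le d_1\le\dots$, with $d_{i+N}=d_i+L$. A *window* is a pair of integers $(i,j)$ with $i<j$. It is *short* if $j-i<N$ and *long* otherwise. Its sub-teams are

$$\hat{\mathcal S}(i,j)=\{u: C_u\subset(d_i,d_j)\},$$

$$\mathcal S(i,j)=\begin{cases}\{u: J_u(s)\subset(d_i,d_j)\text{ for some }s\}&\text{if the window is short},\\ \hat{\mathcal S}(i,j)&\text{if it is long}.\end{cases}$$

Its scores are

$$q(i,j)=|\mathcal S(i,j)|-(j-i-1),\qquad \hat q(i,j)=|\hat{\mathcal S}(i,j)|-(j-i-1).$$

For $j-i\le N$, an intruder has at most one lift in a sub-team, and these are the scores of Section III. The longer windows are new, and they may count an intruder several times.

**Property 1.** The sub-teams are finite, grow with the window, and shift by one lap when $N$ is added to both indices. Moreover, $\mathcal S\subseteq\hat{\mathcal S}$ and $q(i,i+1)\ge0$.

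**Property 2.** Every window satisfies $\hat q(i,j+N)\le\hat q(i,j)+N_A-N$.

Property 1 follows from the definitions. Property 2 holds because each intruder has exactly one lift with $r_u\in[d_j,d_j+L)$.

### C. Guaranteed Total Score

A *tour with $k\ge1$ laps* is a sequence $i_0<i_1<\dots<i_n=i_0+kN$ whose steps are smaller than $2N$. Its *score* is $\sum_{e=1}^nq(i_{e-1},i_e)$.

The sub-teams along a tour are disjoint, and their cores lie in an open interval of length $kL$. Hence a tour with $k$ laps counts each intruder at most $k$ times.

A family of non-overlapping arcs can be completed to a one-lap tour by unit steps, which have nonnegative scores. Therefore

$$Q_{\rm LG}=\max\Big\{N_A-N,\ \max_{\text{one-lap tours}}\text{score}\Big\}.\tag{1}$$

The following bound is due to [3], [5]. We include a proof for our class of strategies.

**Theorem 1.** *For every initial configuration, $Q^-\ge Q_{\rm LG}$.*

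*Proof.* The intruders obtain $N_A-N$ by all running to the perimeter. Now fix a one-lap tour.

If it consists of the single window $(i,i+N)$, the members of its sub-team use Lemma 1(c) against $D_i$. If $D_i$ is eliminated, they treat it as stationary. At most $N-1$ of them are captured.

Otherwise all windows of the tour are short. Each $u\in\mathcal S(i,j)$ runs to a point $s$ with $J_u(s)\subset(d_i,d_j)$. A route that touches the perimeter early can be pushed off it with arbitrarily small delay, which the strict inclusion permits. Only the $j-i-1$ defenders interior to the window can capture these intruders. Summing over the windows proves the claim. ∎

### D. Winding Score

**Definition 1.** The *winding score* is

$$Q_{\rm W}=\max\Big\{N_A-N,\ \max_{\text{tours}}\Big\lceil\frac{\text{score}}{\text{number of laps}}\Big\rceil\Big\}.\tag{2}$$

The maximum exists because its terms are integers not exceeding $N_A$. We write $Q_{\rm W}(\mathbf M)$ for the same quantity computed from a subset $\mathbf M$ of the intruders.

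**Lemma 2.** $Q_{\rm LG}\le Q_{\rm W}\le\max\{Q_{\rm LG},\,N_A-\lfloor N/2\rfloor\}$.

*Proof.* The first inequality follows from (1).

Suppose two of the indices $i_0,\dots,i_{n-1}$ of a tour agree modulo $N$. Cut out the part between them, and close up the remainder by a shift. This gives two tours whose scores and laps add up to those of the original. One of them has at least the original score per lap.

It therefore suffices to consider tours with $n\le N$. If such a tour has one lap, its score is at most $Q_{\rm LG}$. If it has $k\ge2$ laps, its score is at most

$$kN_A-(kN-n)\le kN_A-(k-1)N\le k(N_A-N/2).$$

Divide by $k$ and round up. ∎

## V. Defensible Sets

This section shows that $Q_{\rm W}$ is exactly the number of intruders that must be set aside to make all window scores nonpositive.

### A. A Hall-type Condition

**Definition 2.** A set $\mathbf M$ of intruders is *defensible* if $q(i,j)\le0$ for every window when only $\mathbf M$ is counted. If no defenders remain, only the empty set is defensible.

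Since defenders may change order, we also need a description without indices. For real $a<b$, let $\mathcal B(a,b)$ be the set of lifts $u$ of members of $\mathbf M$ such that

- $J_u(s)\subset(a,b)$ for some $s$, or
- $b-a>L$ and $C_u\subset(a,b)$.

Put $\mathcal B(a,b)=\emptyset$ for $a\ge b$. These sets are finite and grow with the interval. Every member of $\mathcal B(a,b)$ has its core in $(a,b)$. Let $n_D(a,b)$ be the number of defender lifts in $(a,b)$.

**Lemma 3.** *The set $\mathbf M$ is defensible if and only if*

$$|\mathcal B(a,b)|\le n_D(a,b)\quad\text{for all }a<b.\tag{3}$$

*Proof.* Let $\mathbf M$ be defensible. Given $a<b$, let $i$ be the last index with $d_i\le a$ and $j$ the first with $d_j\ge b$. If $b-a>L$, this window is long. Thus $\mathcal B(a,b)\subseteq\mathcal S(i,j)$ in all cases, and $n_D(a,b)=j-i-1$. This gives (3).

Conversely, assume (3). If $(i,j)$ is short or $d_j-d_i>L$, then $\mathcal S(i,j)=\mathcal B(d_i,d_j)$, so $q(i,j)\le0$.

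In the remaining case, $j-i\ge N$ and $d_j=d_i+L$. The set $\mathcal S(i,j)$ and its shift by one lap are disjoint subsets of $\mathcal B(d_i,d_i+2L)$. Hence $2|\mathcal S(i,j)|\le2N-1$, and so $|\mathcal S(i,j)|\le N-1\le j-i-1$. ∎

### B. Removal of Intruders

For an integer $p$, a *$p$-potential* for $\mathbf M$ is a map $\phi:\mathbb Z\to\mathbb Z$ such that

$$\phi(i+N)=\phi(i)+p,\qquad q(i,j)\le\phi(j)-\phi(i)\quad\text{for all }i<j.\tag{4}$$

By Property 1, a potential is nondecreasing. It can be viewed as $p$ fictitious defenders placed between the real ones. The next lemma is the standard duality between potentials and cycle means, as in [12].

**Lemma 4.** *A $p$-potential for $\mathbf M$ exists if and only if $p\ge Q_{\rm W}(\mathbf M)$. In particular, $\mathbf M$ is defensible if and only if $Q_{\rm W}(\mathbf M)=0$, and then $|\mathbf M|\le N$.*

*Proof.* Summing (4) shows that a tour with $k$ laps has score at most $kp$. Also, $q(0,kN)=k(|\mathbf M|-N)+O(1)$ as $k\to\infty$, so $p\ge|\mathbf M|-N$. Hence $p\ge Q_{\rm W}(\mathbf M)$.

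Conversely, let $p\ge Q_{\rm W}(\mathbf M)$. The inequalities (4) with $j-i<2N$ form a finite system of integer difference constraints on $\phi(0),\dots,\phi(N-1)$. The cycles of its constraint graph are tours. A tour with $k$ laps has weight equal to its score minus $kp$, which is nonpositive. Longest-path distances therefore give an integer solution. Property 2 and $p\ge|\mathbf M|-N$ extend (4) to all longer windows.

The last statement follows because a $0$-potential is nondecreasing and periodic, hence constant. ∎

The key step is that a fictitious defender can be exchanged for one intruder.

**Lemma 5.** *If $\mathbf M\ne\emptyset$ has a $p$-potential with $p\ge1$, then $\mathbf M\setminus\{A\}$ has a $(p-1)$-potential for some $A\in\mathbf M$.*

The proof, given in Appendix B, rests on a Helly-type inequality for the sub-teams.

**Theorem 2.** *The least number of intruders whose removal from $\mathbf M$ leaves a defensible set is $Q_{\rm W}(\mathbf M)$.*

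*Proof.* Removing one intruder lowers the score of a $k$-lap tour by at most $k$, so it lowers $Q_{\rm W}$ by at most one. While $Q_{\rm W}$ is positive, the set is nonempty, and Lemmas 4 and 5 provide an intruder whose removal does lower it. ∎

Theorem 2 takes the place of the removal statement for $Q_{\rm LG}$ in [5, Lemma 6]. A similar rounding of a cyclic bound occurs in cyclic scheduling [13].

An intruder that has been set aside can still eliminate a defender by running into it. The next lemma limits the damage.

**Lemma 6.** *If $\mathbf M$ is defensible and one defender is eliminated, then removing at most one intruder makes $\mathbf M$ defensible again.*

*Proof.* If $N=1$, then $|\mathbf M|\le1$ and the claim is clear. Let $N\ge2$.

A window of the reduced team is also a window of the original team, and it is long for one team exactly when it is long for the other. Its sub-team is therefore unchanged. Its score rises by the number of deleted lifts between its indices, so a $k$-lap tour now has score at most $k$.

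Since also $|\mathbf M|-(N-1)\le1$, the new winding score is at most one. Apply Theorem 2. ∎

## VI. The Winding Defense Policy

The policy keeps a set of *marked* intruders defensible throughout the game. It does not assign individual defenders to intruders.

### A. The Winding Defense Algorithm

**Algorithm 1 (Winding defense).**

1. Let $\mathbf M$ be the set of all intruders, and reduce it by Algorithm 2.
2. Choose $\varepsilon$ and the velocities by Algorithm 3. Hold them for time $\varepsilon$, or until an intruder arrives. If $\mathbf M=\emptyset$, stand still.
3. Whenever intruders arrive, delete the players that leave the game and apply Algorithm 2 to $\mathbf M$.
4. Repeat from step 2.

The removal step follows the greedy scheme of [5], with $Q_{\rm W}$ in place of $Q_{\rm LG}$.

**Algorithm 2 (Removal).** Visit each $A\in\mathbf M$ once. Delete it from $\mathbf M$ if $Q_{\rm W}(\mathbf M\setminus\{A\})<Q_{\rm W}(\mathbf M)$.

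By Theorem 2, an intruder is deleted exactly when it belongs to a minimum removal set of the current $\mathbf M$. A minimum removal set at a later stage, together with the intruders deleted in between, is a minimum removal set at the earlier stage. So a rejected intruder never becomes deletable. One pass therefore deletes exactly $Q_{\rm W}(\mathbf M)$ intruders and leaves a defensible set.

Given the sub-teams of the windows with $j-i<2N$, the Bellman–Ford algorithm tests $Q_{\rm W}\le p$ in $O(N_D^3)$ operations. Computing $Q_{\rm W}$ and running Algorithm 2 thus take $O(N_AN_D^3)$ operations.

**Algorithm 3 (Directions of motion).**

1. Sort the defenders, and set $\varepsilon=\frac14\min(r_u-\ell_u)$ over the marked intruders.
2. Set $a_i=b_i=d_i$ for all $i$. Every update below is applied to all lifts of the defender concerned.
3. For $i=0,\dots,N-1$:
   - If $|\mathcal B(d_i-2\varepsilon,b_j)|\le j-i-1$ for all $i<j<i+3N$, give defender $i$ velocity $-1$ and set $a_i=d_i-2\varepsilon$.
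   - Otherwise, give it velocity $+1$ and set $b_i=d_i+2\varepsilon$.

One call makes $O(N_AN_D^2)$ tests of a single intruder against an interval. It uses positions only, and needs no knowledge of the intruders' controls.

### B. Performance Guarantees

We first show that every defender has a safe direction. The argument merges two adjacent regions, an idea used in [5, Lemma 4]. Treating the defenders one at a time, each with a finite margin, removes the need for any bound on $\hat q$.

With a subscript denoting time, Lemma 1(b) gives

$$\mathcal B_{t_0+t}(a,b)\subseteq\mathcal B_{t_0}(a-t,b+t)\qquad(t\ge0).\tag{5}$$

**Lemma 7.** *Let $\mathbf M\neq\emptyset$ be defensible, with no member on the perimeter. Under the velocities of Algorithm 3, and as long as no defender is eliminated, $\mathbf M$ stays defensible for time $\varepsilon$, whatever the intruders do.*

*Proof.* Take the current time to be $0$. We claim that the loop preserves

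$$|\mathcal B(a_i,b_j)|\le j-i-1\quad\text{for all }i<j.\tag{6}$$

This holds initially by Lemma 3. Consider the turn of defender $i$.

Suppose its test succeeds. For $j\ge i+2N$ the tested interval is longer than $L$, so replacing $j$ by $j+N$ adds at most $|\mathbf M|\le N$ lifts. The tested inequality therefore holds for all $j>i$. The update changes only left endpoints, so (6) is preserved.

Suppose the test fails. Then some $j>i$ satisfies

$$|\mathcal B(d_i-2\varepsilon,b_j)|\ge j-i.$$

The update changes only right endpoints. If it violated (6), then by periodicity some $h<i$ would satisfy

$$|\mathcal B(a_h,d_i+2\varepsilon)|\ge i-h.$$

Here $a_h$ and $b_j$ are the values before the update.

Both sets are nonempty, and every marked core has length at least $4\varepsilon$. Hence $a_h<d_i-2\varepsilon$ and $b_j>d_i+2\varepsilon$, so both sets lie in $\mathcal B(a_h,b_j)$. They are disjoint, because no marked core fits in the open interval $(d_i-2\varepsilon,d_i+2\varepsilon)$. Thus $|\mathcal B(a_h,b_j)|\ge j-h$, which contradicts (6) before the update. This proves the claim.

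At a time $t\le\varepsilon$, the new positions $d_i'$ satisfy $[d_i'-t,d_i'+t]\subseteq[a_i,b_i]$, although they may be out of order. Given $a<b$, let $j$ be the least index with $d_j'\ge b$. Let $i$ be the greatest index below $j$ with $d_i'\le a$. All lifts with indices strictly between $i$ and $j$ are in $(a,b)$. By (5) and (6),

$$|\mathcal B_t(a,b)|\le|\mathcal B_0(a_i,b_j)|\le j-i-1\le n_{D,t}(a,b).$$

Lemma 3 completes the proof. ∎

**Theorem 3.** *From every initial configuration $\mathbf z_0$, Algorithm 1 guarantees $Q\le Q_{\rm W}(\mathbf z_0)$.*

*Proof.* Let $\Phi$ be the score so far plus the number of unmarked intruders still in play. After step 1, $\mathbf M$ is defensible and $\Phi=Q_{\rm W}(\mathbf z_0)$. We show that defensibility is maintained and that $\Phi$ never increases.

*Motion.* Lemma 7 applies to each step. A marked core loses at most half of its length in one step, so no marked intruder arrives during a step.

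*Accumulation of sampling times.* Suppose the sampling times increase to a finite limit $T$. Only finitely many steps are cut short by arrivals, so $\varepsilon\to0$. By Lemma 1(a), a marked intruder arrives at time $T$. This can happen at most $N_A$ times, so the strategy is admissible.

Condition (3) still holds at $T$, before the arrivals are processed. Indeed, $\mathcal B_T(a,b)$ is finite and is defined by strict inequalities. For small $\eta>0$ and $T-\eta<t<T$, (5) therefore gives

$$|\mathcal B_T(a,b)|=|\mathcal B_T(a+2\eta,b-2\eta)|\le|\mathcal B_t(a+\eta,b-\eta)|\le n_{D,t}(a+\eta,b-\eta)\le n_{D,T}(a,b).$$

*Marked arrivals.* Suppose $m$ marked intruders arrive at $\gamma(s)$. Applying (3) to small intervals around $s$ shows that at least $m$ defenders are there. So at least $m$ captures occur at this point, and we attribute $m$ of them to the marked intruders.

Deleting one such intruder and one defender lowers both sides of (3) by the number of points of $s+L\mathbb Z$ in $(a,b)$. Thus (3) is preserved and $\Phi$ is unchanged.

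*Unmarked arrivals.* An unmarked intruder that scores leaves $\Phi$ unchanged. One that is captured lowers $\Phi$ by one and eliminates a defender. By Lemma 6, Algorithm 2 then unmarks at most one intruder for each defender lost in this way. So $\Phi$ does not increase.

The score never exceeds $\Phi$, and the theorem follows. ∎

### C. Saddle-point Equilibrium

We now combine the two guarantees. The *span* of a lift $u$ is $J_u(s_u^-)\cup J_u(s_u^+)$. It is an interval, because both parts contain the core.

**Theorem 4 (Main result).** *For every convex target, every $\nu\in(0,1]$, all team sizes and every initial configuration,*

$$Q_{\rm LG}\le Q^-\le Q^+\le Q_{\rm W}\le\max\{Q_{\rm LG},\,N_A-\lfloor N_D/2\rfloor\},\tag{7}$$

*and $Q_{\rm W}\le Q_{\rm MIS}\le Q_{\rm MM}$. Moreover, $Q_{\rm W}=Q_{\rm LG}$ under any one of the following conditions.*

*(i) $N_D\ge2(N_A-Q_{\rm LG})$.*

*(ii) Some $Q_{\rm LG}$ intruders can be removed so that the remaining game has local game bound zero and satisfies $\hat q(i,j)\le N_D-N_A+Q_{\rm LG}$ whenever $j-i\le N_D$. Here $N_A$ and $Q_{\rm LG}$ refer to the original game.*

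*(iii) Some defender lift lies in the span of at most one intruder lift.*

*Proof.* The chain (7) follows from Theorems 1 and 3 and Lemma 2.

An assignment defining $Q_{\rm MIS}$ consists of disjoint groups. Each group has one intruder and one or two defenders that win against it. Taken alone, such a group has $Q_{\rm LG}=0$ by Theorem 1. It also has $Q_{\rm W}=0$: for two defenders this follows from Lemma 2, and for one defender each step of a tour is itself a one-lap tour. Adding the inequalities (3) over the groups shows that the assigned intruders form a defensible set. Theorem 2 gives $Q_{\rm W}\le Q_{\rm MIS}$.

Under (i), the right side of (7) equals $Q_{\rm LG}$.

Under (ii), let $\mathbf M$ be the remaining set. Its local game bound is zero, so $|\mathbf M|\le N$ and $q(i,j)\le0$ for $j-i\le N$. For the same windows, the hypothesis reads $\hat q(i,j)\le N-|\mathbf M|$. Property 2 gives, for every $k\ge1$,

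$$q(i,j+kN)\le\hat q(i,j)-k(N-|\mathbf M|)\le0.$$

Thus $\mathbf M$ is defensible, and Theorem 2 gives $Q_{\rm W}\le Q_{\rm LG}$.

Under (iii), let $d_h$ be any lift of the defender in question, and let $i<h<j$. Take $u\in\mathcal S(i,j)$ whose span misses $d_h$. If the span lies to the left of $d_h$, then $J_u(s_u^+)\subset(d_i,d_h)$, because its left endpoint is $\ell_u>d_i$. So $u\in\mathcal S(i,h)$. If the span lies to the right, then $u\in\mathcal S(h,j)$ in the same way. At most one lift is an exception, and hence

$$q(i,j)\le q(i,h)+q(h,j).$$

Any tour can therefore be refined to visit that defender on every lap without lowering its score. The refined tour splits into one-lap tours, so $Q_{\rm W}\le Q_{\rm LG}$. ∎

**Corollary 1.** *If (i), (ii) or (iii) holds, then Algorithm 1 and the intruder strategy of Theorem 1 form a saddle point, and $Q^*=Q_{\rm LG}$. In particular, this holds for every initial configuration when $N_D\ge2N_A$.*

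The hypothesis of [5] is a special case of (ii), since $N_A<N_D$ makes the threshold at least one. Condition (iii) covers attacks that do not encircle the target, with any team sizes.

None of the proofs so far compares the speeds of two intruders. Theorem 4 and Corollary 1 therefore also hold when each intruder has its own maximum speed in $(0,1]$.

## VII. Extremal Examples

### A. Sharpness of the Bounds

When the defenders start together on the far side of the target, each must choose which way to go around. The intruders can wait for this choice and then evade at least half of them.

**Theorem 5.** *Fix a convex target, $\nu\in(0,1]$, the team sizes, and an integer $0\le m\le N_A$. There is a nonempty open set of initial configurations with*

$$Q_{\rm LG}=\max\{m,\,N_A-N_D+1\},\qquad Q^*=Q_{\rm W}=\max\{m,\,N_A-\lfloor N_D/2\rfloor\}.$$

*Proof.* Choose the origin of arc length at a point where $\gamma$ is differentiable. Let $\mathbf x(t)$ be the point at distance $\nu t$ from $\gamma(0)$ along the outer normal. We use the lifts above $s=0$.

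For small $|s|$, the point $\gamma(s)$ is visible from $\mathbf y=\mathbf x(L/4)$, and $\tau_{\mathbf y}(s)=L/4+o(s)$. Hence there are small $s_0,\kappa>0$ such that

$$J_{\mathbf y}(s_0)\subset(-L/4+\kappa,\ L/2-\kappa),\qquad J_{\mathbf y}(-s_0)\subset(-L/2+\kappa,\ L/4-\kappa).\tag{8}$$

Fix $0<\eta<\min\{\kappa/2,L/8\}$ and place the players as follows.

- All defenders are at distance less than $\eta$ from $s=L/2$.
- There are $m$ *near* intruders at distance less than $\nu\eta$ from $\mathbf x(L/8)$.
- The other, *far*, intruders are at distance less than $\nu\eta$ from $\mathbf x(L/2)$ and more than $\nu L/2$ from $\mathcal T$.

Call the interval between consecutive defender lifts that contains $0$ the *large gap*.

*The local game bound.* Each near intruder has $J_u(0)$ inside the large gap. For a far intruder, every $J_u(s)$ is longer than $L$, so it belongs to no sub-team $\mathcal S$ of a short window.

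A far intruder can reach $\mathbf y$ within time $t_1=L/4+\eta$. By (8) and Lemma 1(b), its core lies in $(-L/2+\kappa-\eta,\ L/2-\kappa+\eta)$, and hence in the large gap.

Thus a one-lap tour with a single window has score $N_A-N_D+1$. Every other one-lap tour has score at most $m$, and unit steps attain $m$ when $N_D\ge2$. This gives the formula for $Q_{\rm LG}$, including the case $N_D=1$.

*The intruder strategy.* The near intruders run to $\gamma(0)$ and score. The far intruders gather at $\mathbf y$ at time $t_1$ and observe the signed displacement of each defender.

A defender with nonnegative displacement has one lift at most $-L/4+2\eta$, and its next lift is at least $L/2-\eta$. By (8), it has no lift in $J_{\mathbf y}(s_0)$. Likewise, a defender with nonpositive displacement has no lift in $J_{\mathbf y}(-s_0)$.

One of these two classes contains at least $\lceil N_D/2\rceil$ defenders. The far intruders run to the corresponding point, and at most $\lfloor N_D/2\rfloor$ of them are captured. Therefore

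$$Q^-\ge m+\max\{0,\,N_A-m-\lfloor N_D/2\rfloor\}=\max\{m,\,N_A-\lfloor N_D/2\rfloor\}.$$

Since $N_A-N_D+1\le N_A-\lfloor N_D/2\rfloor$, this equals the upper bound in (7). ∎

**Corollary 2.** *Let $N_D\ge3$. For any convex target and any $\nu\in(0,1]$, the bound $Q_{\rm LG}$ is the value in every initial configuration if and only if $N_D\ge2N_A$.*

*Proof.* Sufficiency is Corollary 1. If $3\le N_D<2N_A$, then $N_A-\lfloor N_D/2\rfloor$ exceeds both $0$ and $N_A-N_D+1$. Apply Theorem 5 with $m=0$. ∎

For $N_A<N_D$, Theorem 5 shows that the upper bound in (7) is attained for every possible value of $Q_{\rm LG}$.

It also shows that the threshold in condition (ii) cannot be raised by one in general. Take $m=0$ and $N_D=2N_A-1\ge3$. The largest $\hat q$ over windows with $j-i\le N_D$ is $N_A=N_D-N_A+1$, while $Q_{\rm LG}=0$ and $Q^*=1$.

### B. Limits of Region Counting

Below the two-to-one ratio, the sub-teams alone need not determine the value.

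**Theorem 6.** *Let $\mathcal T$ be the unit disk, let $\nu\in(0,1]$, and let $N_A<N_D<2N_A$. There are two initial configurations with the same sub-teams $\mathcal S(i,j)$ and $\hat{\mathcal S}(i,j)$ for all windows, whose values are $N_A-\lfloor N_D/2\rfloor$ and $0$.*

*Proof.* The first configuration is that of Theorem 5 with $m=0$. We construct the second.

By symmetry, a lift with polar coordinates $(R,\theta)$ has core $[\theta-F(R),\theta+F(R)]$ for some function $F$. By Lemma 1, $F$ is unbounded, $F(1)=0$, and $\theta+F(R)$ is locally $1/\nu$-Lipschitz. Hence

$$F'(R)^2+R^{-2}\le\nu^{-2}\quad\text{almost everywhere}.\tag{9}$$

Let $R_0$ be the least radius with $F(R_0)=\pi$. By (9), $R_0>1+\nu\pi$.

Put all intruders at $\theta=0$ and at a radius $R\in(1+\nu\pi,R_0)$. Set $\eta=\pi-F(R)>0$, which tends to zero as $R\to R_0$. Put the defenders at distance less than $\eta$ from $s=\pi$. All cores lie in the large gap, and every $J_u(s)$ is longer than $L=2\pi$. So the sub-teams agree with those of the first configuration.

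No intruder can arrive before time $1$. Until then, (9) shows that each core length changes at rate at most $2\beta$, where $\beta=\sqrt{1-\nu^2/(R_0+1)^2}<1$.

The defenders treat the intruders one after another. At a time $t$, all relevant defender lifts and core endpoints are within $\eta+t$ of $\pm\pi$. To treat an intruder $u$, take two defenders not yet assigned; they exist because $N_D>N_A$. One moves ccw from its lift $a$ near $-\pi$. The other moves clockwise from its lift $b$ near $\pi$. Both use full speed.

The sum $(\ell_u-a)+(b-r_u)$ starts at most $4(\eta+t)$ and falls at rate at least $2(1-\beta)$. After time $2(\eta+t)/(1-\beta)$, we therefore have $a\ge\ell_u$ or $b\le r_u$. As long as $\eta$ plus the elapsed time is below $1$, we also have $a<0<r_u$ and $\ell_u<0<b$. So one of the two defenders is in the core.

Assign this defender to $u$. For one defender and one intruder, defensibility means exactly that the core contains a lift of the defender. The assigned defender can thus maintain this condition by Lemma 7.

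Each stage multiplies $\eta+t$ by $K=1+2/(1-\beta)$. Choose $R$ so that $\eta K^{N_A}<1$. Then every intruder has its own defender before time $1$. Adding (3) over these pairs shows that the whole intruder team is defensible, and Theorem 3 gives score zero. ∎

## VIII. Conclusion

This paper extends the local game decomposition to games that wind around a convex target. The resulting policy has a guarantee in every configuration, and this guarantee is never worse than those of the assignment methods. The local game bound is the value in every configuration when $N_D\ge2N_A$, and for $N_D\ge3$ no smaller team has this property.

We do not determine the value in all configurations with $Q_{\rm LG}<Q_{\rm W}$. Theorem 6 shows that it can equal either bound, so a complete solution must use more of the geometry than region membership. Defenders with unequal speeds and policies based on local sensing are also left open.

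## Appendix

### A. Proof of Lemma 1

The cover is a complete, locally compact length space, so shortest paths exist.

*(a)* Fix $s',s\in\mathbb R$ and an integer $k\ge1$ with $s'+kL\ge s$. Follow shortest paths from $s'$ to $u$ and from $u$ to $s$, and then follow the boundary to $s'+kL$. In the plane, this is a closed curve through $\mathbf x$ that winds $k$ times around every interior point of $\mathcal T$.

Counted with multiplicity, a line through the interior of $\mathcal T$ meets the curve at least $2k$ times. A line that misses $\mathcal T$ but meets the interior of $\operatorname{conv}(\mathcal T\cup\{\mathbf x\})$ separates $\mathbf x$ from $\mathcal T$, so it meets the curve at least twice.

By the Cauchy–Crofton formula [14], the length of a rectifiable curve is half the integral, over all lines, of its number of intersections with the line. Hence

$$\nu\big(\tau_u(s')+\tau_u(s)\big)+s'+kL-s\ge kL+\delta(\mathbf x).$$

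Since $\nu\le1$, this gives $(s'+\tau_u(s'))-(s-\tau_u(s))\ge\delta(\mathbf x)$, and so $r_u-\ell_u\ge\delta(\mathbf x)$.

The perimeter of a convex body is continuous and strictly increasing under inclusion, which gives the stated properties of $\delta$. If $u$ is the boundary point $s$, then $J_u(s)=\{s\}$ contains the nonempty core. Taking $u$ on the boundary in the inequality above also shows that boundary points $s,s'$ are at distance $|s-s'|$.

*(b)* The rate bound for $\tau_u(s)$ is the triangle inequality, and it passes to suprema and infima.

A shortest path from $u$ to $s$ is straight until its first boundary point $s_1$. Thus $\tau_u(s)\ge\tau_u(s_1)+|s-s_1|$, which means $J_u(s_1)\subseteq J_u(s)$. The possible points $s_1$ form a bounded set and $\tau_u$ is continuous, so both extrema are attained. Replacing an extremal point by its own $s_1$ gives the required segment.

*(c)* Follow the defender's lift $d$ continuously, and define the margins $\mu^+=\ell_u-d$ and $\mu^-=d+L-r_u$. Let $\mu>0$ be their initial minimum. The intruder samples with period $\mu/4$. It heads at full speed toward $s_u^+$ if $\mu^+\le\mu^-$, and toward $s_u^-$ otherwise.

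Heading toward $s_u^+$ raises $\ell_u$ at rate $1$. Then neither $\mu^+$ nor the sum $\mu^++\mu^-=L-(r_u-\ell_u)$ decreases. The other case is symmetric.

So in each period the initially smaller margin does not decrease. The larger one starts at least $\mu$ and loses at most $\mu/2$. Both margins therefore remain at least $\mu/2$. If the intruder arrives during this process, it avoids the defender.

Otherwise, let $h$ be its distance to $\mathcal T$, with initial value $h_0$. This distance is convex along each chosen segment and vanishes at the end of it. The segment has length at most $h+\operatorname{diam}\mathcal T$. Each period thus multiplies $h$ by at most

$$1-\frac{\nu\mu}{4(h_0+\operatorname{diam}\mathcal T)}.$$

Eventually $2h/\nu<\mu/2$. For the nearest boundary point $s$, the interval $J_u(s)$ then has length below $\mu/2$ and contains the core. It therefore lies in $(d,d+L)$, and the intruder runs straight to $s$. ∎

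### B. Proof of Lemma 5

Let $\phi$ be a $p$-potential. Since $p\ge1$, we may shift the indices so that $\phi(1)>\phi(0)$. Put $G(i)=i+\phi(i)$. For a window $W=(i,j)$, define its *capacity* and *slack* by

$$c(W)=G(j)-G(i)-1,\qquad \sigma(W)=c(W)-|\mathcal S(W)|\ge0.$$

Both are invariant under a shift by one lap. Call $W$ *tight* if $\sigma(W)=0$, and say that it *covers* an integer $g$ if $i\le g<j$. A window covering $0$ has $c(W)\ge j-i$. Let $\sigma_0$ be the least slack of a window covering $0$.

**Step 1: an intersection inequality.** Let $\mathcal W$ be a nonempty family of windows covering $0$. Let $a$ be their largest left index and $b$ their smallest right index. We claim that

$$\Big|\bigcap_{W\in\mathcal W}\mathcal S(W)\Big|\ge c(a,b)-\sigma_0-\sum_{W\in\mathcal W}\big(\sigma(W)-\sigma_0\big).\tag{10}$$

By monotonicity, it suffices to treat the members of $\mathcal W$ that are minimal under inclusion. They form an antichain of integer pairs with $i\le0<j$, so there are finitely many. List them as $W_e=(i_e,j_e)$, with

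$$i_1<\dots<i_n=a,\qquad b=j_1<\dots<j_n.$$

The window $(i_e,j_{e+1})$ covers $0$ and contains both $W_e$ and $W_{e+1}$. Therefore

$$|\mathcal S(W_e)\setminus\mathcal S(W_{e+1})|\le|\mathcal S(i_e,j_{e+1})|-|\mathcal S(W_{e+1})|\le G(i_{e+1})-G(i_e)+\sigma(W_{e+1})-\sigma_0.$$

A member of $\mathcal S(W_1)$ outside the intersection belongs to one of these differences. Subtracting their sum from $|\mathcal S(W_1)|=G(b)-G(i_1)-1-\sigma(W_1)$ gives (10).

**Step 2: what the removed intruder must satisfy.** Set $\phi'(i)=\phi(i)-\lceil i/N\rceil$. Then $\phi'(i+N)=\phi'(i)+p-1$. Passing to $\phi'$ lowers the capacity of a window by the number of multiples of $N$ that it covers. For $j-i<2N$, this number is at most two.

Call a window *critical* if it has slack one and covers both $0$ and $N$. Critical windows are long. It suffices to find a lift $u$ such that

- (A) $u$ belongs to the sub-team of every tight window covering $0$;
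- (B) the sub-team of every critical window contains some lift of the same intruder.

To see this, remove that intruder. By (A) and periodicity, a tight window loses a distinct lift for each multiple of $N$ that it covers. By (B), a window of slack one that covers two multiples loses at least one lift. Thus (4) holds for $\phi'$ whenever $j-i<2N$. Property 2 extends it to all windows, because $|\mathbf M|-1-N\le p-1$ by Lemma 4.

**Step 3: the case $\sigma_0\ge1$.** Condition (A) is vacuous. If there is no critical window, any lift will do. Otherwise $\sigma_0=1$. Apply (10) to the critical windows. Their intersection has capacity at least $N+1\ge2$, so their sub-teams share a lift, which satisfies (B).

**Step 4: the case $\sigma_0=0$.** Let $\mathcal W_0$ be the family of tight windows covering $0$, with intersection $(a,b)$. Let $P$ be the intersection of their sub-teams. By (10), $P$ is nonempty. It is finite, and each of its members satisfies (A) and has its core in $(d_a,d_b)$.

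A member of $\mathcal W_0$ can be shifted so that $0$ is the last multiple of $N$ that it covers. It can also be shifted so that $0$ is the first. Both shifts belong to $\mathcal W_0$, and hence

$$1-N\le a\le0,\qquad 1\le b\le N.$$

If $b=1$, take any $u\in P$. Its shift by one lap has its core in $(d_{a+N},d_{N+1})\subseteq(d_0,d_{N+1})$. This lift belongs to the sub-team of every critical window, so (B) holds.

If $b\ge2$, take $u\in P$ with the largest $\ell_u$. Let $W=(i,j)$ be critical. The family $\mathcal W_0\cup\{W\}$ has intersection $(\max\{a,i\},b)$, whose capacity is at least two. By (10), there is some $v\in P\cap\mathcal S(W)$. Then

$$d_i<\ell_v\le\ell_u\le r_u<d_b\le d_j.$$

Since $W$ is long, $u\in\mathcal S(W)$. This proves (B). ∎
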